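# Limits of Robust Output Feedback Consensus for Networked Identical Nonlinear Negative-Imaginary Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well output strictly negative-imaginary (OSNI) consensus protocols can attenuate zero-sum disturbances in a network of identical undamped oscillators. The restoring force is linear up to a bounded term, and its slope lies between two positive constants. The edge controllers are identical, have no feedthrough, start at rest and make the usual closed-loop storage function positive definite. Let $\kappa$ be the Laplacian eigenratio of a connected graph. If the period of the oscillators depends on the amplitude, the best $L_2$ gain from disturbance to disagreement is of order $\kappa$ for linear controllers of any order. For nonlinear controllers it is of order $\sqrt\kappa$, and a third-order controller attains this order. If the bias in the gain inequality is also limited in proportion to the initial energy, the order $\sqrt\kappa$ is still attained on stars, whereas naturally oriented hypercubes require order at least $\kappa^{4/7}$.

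## 1. Introduction

Negative-imaginary (NI) systems theory originates in Lanzon and Petersen (2008) and describes structures with co-located force inputs and position outputs. Ghallab et al. (2018) gave a nonlinear version in terms of dissipativity. The output strictly negative-imaginary (OSNI) systems used below as controllers are treated, in the linear case, in Bhowmick and Lanzon (2019).

Wang et al. (2015) obtained output consensus of linear NI plants under a DC gain condition. Shi et al. (2020a) extended this to identical nonlinear NI plants with identical linear OSNI controllers. Their main condition is positive definiteness of a closed-loop storage function, and their example is a network of undamped pendulums with torsional springs. Later papers admit heterogeneous nonlinear edge controllers (Shi et al., 2020b), and free body motion and feedthrough (Shi et al., 2020c). These results establish convergence but do not estimate the disagreement caused by a disturbance.

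Limits on disturbance attenuation are known for linear integrator networks (Bamieh et al., 2012; Tegling et al., 2019). For nonlinear networks, Scardovi et al. (2010) and Su et al. (2026) give sufficient conditions for a finite $L_2$ gain. We know of no earlier determination of the best gain available to an NI consensus protocol for nonlinear plants.

We study this question for a class of oscillators that contains the above pendulum (Assumption I). The disturbances sum to zero over the network. The controllers are identical, have no feedthrough, start at rest and satisfy the storage function condition. With $\kappa$ denoting the Laplacian eigenratio, the results are as follows.

(a) If the period of free oscillation is not constant, then on every connected graph the best gain of a linear OSNI controller is of order $\kappa$ (Theorems 1 and 3).

(b) On every connected graph, the best gain of a nonlinear OSNI controller is of order $\sqrt\kappa$ (Theorems 2 and 4). For the plants in (a), the protocol of Shi et al. (2020a) can thus be improved by a square root, and by no more within this class.

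(c) These gains allow a bias, as usual. For a stricter gain that also limits the bias, (a) is unchanged and (b) still holds on stars. However, for the plants in (a), every controller on a naturally oriented hypercube has a stricter gain of order at least $\kappa^{4/7}$ (Theorems 5 and 6).

Several ideas come from elsewhere. The obstruction in (a) is a gain–bandwidth constraint of Bode–Fano type (Fano, 1950). We use it through the classical weak-type argument for the Hilbert transform (see Loomis, 1946). The linear design is positive position feedback (Fanson and Caughey, 1990), and the square-root benefit of tuning is familiar from resonant shunts (Hagood and von Flotow, 1991). The nonlinear design combines synchronised switch damping (Richard et al., 2000) with lossless routing of energy to a tank (see Duindam and Stramigioli, 2004). Switching NI controllers for a single loop appear in Shi et al. (2022). The contribution here is the set of bounds for networks of nonlinear plants.

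*Notation:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ and $\|\cdot\|_1$ are the $L_2$ and $L_1$ norms on $[0,T]$, and $\|\cdot\|_I$ is the $L_2$ norm on an interval $I$. We put $\hat x(\omega)=\int_0^Tx(t)\exp(-j\omega t)\,dt$. Scalar functions act on vectors entrywise. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Unless stated otherwise, $C$ depends only on the numbers $a,b$ in Assumption I.

*Graph Theory Preliminaries:* Graphs are undirected, unweighted and connected, with $n\ge2$ nodes and $l$ edges. An orientation of the edges gives an incidence matrix $Q\in\mathbb R^{l\times n}$. The Laplacian $\mathcal L_n=Q^TQ$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_2$. Some node has degree at least $\lambda_n/2$, and $2l\le n\lambda_n$. We write $v$ for a unit eigenvector belonging to $\lambda_2$, and $\Pi=I_n-\mathbf 1_n\mathbf 1_n^T/n$.

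## 2. Preliminaries

Consider a system with scalar input $e$ and scalar output $y$:
$$\dot z=f(z,e),\qquad y=h(z),\tag{1}$$
where $f$ is Lipschitz, $h$ is of class $C^1$ and $h(0)=0$.

**Definition 1** (Shi et al., 2020a). The system (1) is OSNI if there are a positive definite $C^1$ function $V$ and a constant $\delta>0$ such that $\dot V\le e\dot y-\delta\dot y^2$ along all trajectories.

The plants, with outputs $q_i$, are
$$\ddot q_i+g(q_i)=u_i,\qquad i=1,\dots,n.$$
The following assumption holds throughout.

**Assumption I:** The function $g$ is of class $C^1$ and $g(0)=0$. There are constants $0<a\le1\le b$ such that $a\le g'(q)\le b$ and $|g(q)-q|\le b$ for all $q$.

Put $\eta=\sup|g'-1|\le b$. The energy $H_i=\dot q_i^2/2+\int_0^{q_i}g$ satisfies $\dot H_i=u_i\dot q_i$, so each plant is nonlinear NI. Let $H=\sum_iH_i$. Every free motion is periodic. The plant is called *non-isochronous* if the period is not the same at all positive energies.

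A copy of (1) is placed on each edge $k$, with $z_k(0)=0$, and
$$e=Qq,\qquad u=Q^Ty+d,\qquad \mathbf 1_n^Td=0.\tag{2}$$
The disturbance $d$ is piecewise continuous. Zero-sum disturbances are exactly those produced by errors in the edge forces $y$. The disagreement is $\xi=\Pi q$.

A *linear* controller is a linear system (1) with a Hurwitz state matrix. If its transfer function is $M(s)$, then (2) becomes $u=[\mathcal L_n\otimes M(s)]q+d$, which is the protocol of Shi et al. (2020a).

**Definition 2.** A controller is *admissible* if it is OSNI with a storage function $V$ for which
$$W=H+\sum_kV(z_k)-e^Ty$$
is positive definite.

For an admissible controller,
$$W(0)=H(0),\qquad \dot W\le d^T\dot\xi-\delta|\dot y|^2.\tag{3}$$

**Definition 3.** The *gain* $\gamma$ is the infimum of the numbers $\gamma'>0$ such that, for every initial state of the plants, there is a bias $B<\infty$ with
$$\|\xi\|\le\gamma'\|d\|+B\quad\text{for all }T\text{ and }d.\tag{4}$$
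The *uniform gain* $\gamma_u$ is the infimum of the numbers $\gamma'>0$ such that
$$\|\xi\|^2\le\gamma'^2\|d\|^2+\gamma'H(0)\tag{5}$$
for all $T$, all $d$ and all initial states of the plants. Both gains are infinite if some solution does not exist for all time.

Clearly $\gamma\le\gamma_u$. The scaling in (5) is that of a lightly damped oscillator with time constant $\gamma'$.

**Lemma 1.** An admissible controller satisfies $h(z)^2\le8bV(z)/\lambda_n$ for all $z$. If it is linear, then $M(0)\le b/\lambda_n$.

*Proof.* Some node has $r\ge\lambda_n/4$ edges that all point towards it or all point away from it. Give these controllers the state $z$, and displace this node so that their inputs equal $rh(z)/b$. Set all other states to zero. Then $0\le W\le rV(z)-r^2h(z)^2/(2b)$, which proves the first claim.

For a linear controller, let $\bar z(e)$ be the equilibrium under a constant input $e$. Integrating $\dot V\le e\dot y$ along slower and slower ramps from $0$ to $e$ gives $V(\bar z(e))\le M(0)e^2/2$. Take $q$ to be a unit eigenvector belonging to $\lambda_n$, with $\dot q=0$ and $z_k=\bar z(e_k)$. Then $0\le W\le(b-\lambda_nM(0))/2$. ∎

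The states used in the second part also occur in the node-based realisation of Shi et al. (2020a). Theorem 1 below therefore holds under their form of the storage function condition as well.

## 3. Initial Lower Bounds

### 3.1 Linear OSNI controllers

First, we show that a linear NI controller with a small DC gain is weak at some frequency of any given band, with simultaneous bounds at the harmonics of that frequency.

**Lemma 2.** Let $M(s)$ be real-rational, stable and strictly proper, with $\operatorname{Im}M(j\omega)\le0$ for $\omega>0$. Let $\mu,\omega_1,\Delta>0$ and $M(0)\le\mu$. Then there is an $\omega\in(\omega_1,\omega_1+\Delta)$ such that
$$|M(jk\omega)|\le\mu\,(1+6k^2\omega/\Delta),\qquad k=1,2,\dots$$

*Proof.* The function $Z(s)=(M(0)-M(s))/s$ is stable and equals $M(0)/s+O(s^{-2})$ at infinity. Its real part is nonnegative on the imaginary axis, and hence in the right half-plane. In particular, $M(0)\ge0$. For $r>0$, the function $Z/(r+Z)$ is stable, and contour integration gives
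$$\int_0^\infty\operatorname{Re}\frac{Z(j\omega)}{r+Z(j\omega)}\,d\omega=\frac{\pi M(0)}{2r}.$$
The integrand is nonnegative, and it is at least $1/2$ where $|Z|\ge r$. Hence $\{\omega>0:|Z(j\omega)|\ge r\}$ has measure at most $\pi\mu/r$.

It follows that $\{\omega>0:|Z(jk\omega)|\ge6k\mu/\Delta\}$ has measure at most $\pi\Delta/(6k^2)$. These bounds sum to $\pi^3\Delta/36<\Delta$, so some $\omega$ in the interval lies in none of the sets. Now use $M(s)=M(0)-sZ(s)$. ∎

**Theorem 1.** Suppose the angular frequencies of the free oscillations cover an interval $(\omega_1,\omega_1+\Delta)$, where $\omega_1,\Delta>0$. Then, on every graph, every admissible linear controller satisfies
$$\gamma\ge\frac{\kappa}{b\,\bigl(1+6b/(\omega_1\Delta)\bigr)}.$$

*Proof.* Integrating the OSNI inequality over a period of a sinusoidal response gives $\operatorname{Im}M(j\omega)\le0$. Apply Lemma 2 with $\mu=b/\lambda_n$, and let $q_*$ be a free oscillation with the resulting frequency $\omega$. The velocity $p=\dot q_*$ has zero mean, and $\ddot p=-g'(q_*)p$. Parseval's identity therefore gives
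$$\operatorname{rms}(Mp)\le\mu\Bigl(\operatorname{rms}(p)+\frac{6\operatorname{rms}(\ddot p)}{\omega\Delta}\Bigr)\le\mu\Bigl(1+\frac{6b}{\omega_1\Delta}\Bigr)\operatorname{rms}(p),$$
where rms denotes the long-time root mean square value.

Set $q_i(t)=q_*(t+\theta v_i)$. Let $y$ be the response of the controllers to $Qq$, and choose $d=-Q^Ty$. Then $\mathbf 1_n^Td=0$ and $u=0$, so this is a closed-loop trajectory. Uniformly in time, $\xi=\theta vp+O(\theta^2)$ as $\theta\downarrow0$. Since $M$ is stable,
$$\operatorname{rms}(\xi)=\theta\operatorname{rms}(p)+O(\theta^2),\qquad \operatorname{rms}(d)=\theta\lambda_2\operatorname{rms}(Mp)+O(\theta^2).$$
Letting $T\to\infty$ in (4) gives $\operatorname{rms}(\xi)\le\gamma'\operatorname{rms}(d)$, whatever the bias. Letting $\theta\downarrow0$ proves the claim. ∎

The period depends continuously on the energy, so every non-isochronous plant satisfies the hypothesis of Theorem 1.

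### 3.2 Nonlinear OSNI controllers

**Theorem 2.** On every graph, every admissible controller satisfies $\gamma\gtrsim\sqrt\kappa$.

*Proof.* Suppose (4) holds. Start the plants at the origin and apply $d=\Lambda v\sin t$ up to a time $T\in\{\pi,2\pi,\dots\}$. Integrating (3) by parts gives $W(t)\le\Lambda|\xi(t)|+\Lambda\sqrt T\|\xi\|$. Lemma 1 gives $\lambda_n|y|^2\lesssim W+\sqrt{\lambda_n}|\xi||y|$, and hence $\lambda_n|y|^2\lesssim W+|\xi|^2$. Therefore
$$\lambda_n\|y\|^2\lesssim\Lambda T^{3/2}\|\xi\|+\|\xi\|^2.$$
The coordinate $r=v^Tq=v^T\xi$ satisfies
$$\ddot r+r=\Lambda\sin t+(Qv)^Ty-v^T(g(q)-q).$$
Multiply by $\phi=(T-t)\sin t$ and integrate by parts. The boundary terms vanish and $\ddot\phi+\phi=-2\cos t$. Thus
$$\Lambda T^2/4\le2\sqrt T\|\xi\|+T^{3/2}\sqrt{\lambda_2}\,\|y\|+b\sqrt n\,T^2.$$
Insert $\|\xi\|\le\gamma'\Lambda\sqrt T+B$, divide by $\Lambda T^2$ and let $\Lambda\to\infty$. We obtain
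$$1\lesssim\gamma'/T+\sqrt{(\gamma'T+\gamma'^2)/\kappa}.$$
Choose $T\in[C\gamma',C\gamma'+\pi]$ with $C$ large enough to absorb the first term. Then $\kappa\lesssim\gamma'^2+\gamma'$. Since $\kappa\ge1$, the claim follows. ∎

## 4. Disturbance Attenuation in Networked NI Systems

In this section, we construct controllers that attain the orders in Theorems 1 and 2, and then examine the uniform gain. For upper bounds it suffices to consider integers $T\ge1$, since $d$ can be extended by zero. Put
$$\varepsilon=\frac a{4\lambda_n},\qquad X^2=\|\xi\|^2+\|\dot\xi\|^2+\|\ddot\xi\|^2,\qquad E=H(0)+X\|d\|.$$
By (3), $W\le E$ on $[0,T]$. Also, $\varepsilon|e|^2\le a|\xi|^2/4\le H/2$. Young's inequality shows that, for $\Gamma\ge1$ and $D\ge0$,
$$X^2\lesssim\Gamma E+X\sqrt{\Gamma E}+\Gamma^2\|d\|^2+D\quad\Longrightarrow\quad X^2\lesssim\Gamma^2\|d\|^2+\Gamma H(0)+D.\tag{6}$$
With $d=0$, the last bound gives $\xi,\dot\xi\in L_2(0,\infty)$. It therefore also proves output feedback consensus.

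### 4.1 Two estimates for the closed loop

The disagreement satisfies
$$\ddot\xi+\xi+\nu=Q^Ty+d,\qquad \nu=\Pi(g(q)-q),\qquad|\nu|\le\min\{\eta|\xi|,\,b\sqrt n\}.\tag{7}$$

**Lemma 3.** Consider an admissible controller with $W\ge H/2$. Write $y=c\,\varepsilon e-\Phi$, where $c\in\{1,2\}$. Then
$$X^2\lesssim\|\dot\xi\|^2+\|\Phi\|^2/\varepsilon+\|d\|^2+E,\qquad\|y\|^2/\varepsilon\lesssim X^2+\|\Phi\|^2/\varepsilon.\tag{8}$$
Further, let $\beta>0$ and $1+\beta\le\bar\omega\le\infty$, and let $\chi:[0,T]\to[0,1]$ be Lipschitz with $|\dot\chi|\le\chi_1\le1$. Put
$$m(\omega)=\frac1{\beta+\bigl||\omega|-1\bigr|},\qquad Y=\varepsilon\int_{|\omega|\le\bar\omega}m^2\,|\widehat{\chi\dot e}|^2\,d\omega.$$
Then
$$\|\chi\dot\xi\|^2\lesssim\beta^2\kappa Y+\sqrt{Y/\varepsilon}\,\|y\|+\frac{\|d\|^2+\|\chi\nu\|^2+\chi_1^2X^2}{\beta^2}+\frac E\beta+E+\frac{X^2}{\bar\omega^2}.\tag{9}$$

*Proof.* On $[0,T]$ we have $|\xi|^2+|\dot\xi|^2\lesssim E$. Comparing each $q_i$ with the mean of $q$ shows that $\xi^T\Pi g(q)\ge a|\xi|^2$. Multiply (7) by $\xi^T$ and integrate. This gives
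$$\tfrac a2\|\xi\|^2\le\|\dot\xi\|^2+\|\xi\|\bigl(\sqrt{\lambda_n}\|\Phi\|+\|d\|\bigr)+CE.$$
Bounding $\ddot\xi$ by (7) yields the first part of (8). The second part is immediate.

Let $\psi=\chi\dot\xi$, $r_1=\dot\chi\xi$ and $r_2=\chi(d-\nu)+\dot\chi\dot\xi$. Then
$$\tfrac{d}{dt}(\chi\xi)=\psi+r_1,\qquad\dot\psi=-\chi\xi+Q^T\chi y+r_2.$$
Take Fourier transforms, keeping the boundary terms, and eliminate $\widehat{\chi\xi}$:
$$(1-\omega^2)\hat\psi=j\omega\bigl(Q^T\widehat{\chi y}+\hat r_2\bigr)-\hat r_1+O\bigl((1+|\omega|)\sqrt E\bigr).$$
We consider three frequency ranges.

- If $||\omega|-1|\le\beta$, then $\mathbf 1_n^T\hat\psi=0$ gives $|\hat\psi|^2\le4\beta^2m^2|Q\hat\psi|^2/\lambda_2$.
- If $||\omega|-1|>\beta$ and $|\omega|\le\bar\omega$, take the inner product of the last equation with $\hat\psi$. This gives $|\hat\psi|^2\lesssim m|Q\hat\psi||\widehat{\chi y}|+m^2(|\hat r_1|^2+|\hat r_2|^2+E)$.
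- If $|\omega|>\bar\omega$, use $\omega^2|\hat\psi|^2\lesssim|\widehat{\dot\psi}|^2+E$ and $\|\dot\psi\|\le2X$.

Integrate these bounds, using $Q\psi=\chi\dot e$, $m\le1/\beta$, $\int m^2\le4/\beta$ and $\varepsilon\lambda_2\asymp1/\kappa$. Plancherel's theorem gives (9). ∎

### 4.2 A linear OSNI controller

**Theorem 3.** There is a constant $K=K(a,b)$ such that, on every graph, the controller
$$M(s)=\frac{\varepsilon}{s^2+\beta s+1},\qquad\beta=\kappa^{-1/2}+K\eta,$$
is admissible and satisfies $\gamma_u\lesssim\sqrt\kappa+\eta\kappa$.

*Proof.* The function $V=(y^2+\dot y^2)/(2\varepsilon)$ satisfies $\dot V=e\dot y-\beta\dot y^2/\varepsilon$. With $\Phi=\varepsilon e-y$,
$$W=H-\varepsilon|e|^2/2+(|\Phi|^2+|\dot y|^2)/(2\varepsilon).$$
Hence the controller is admissible and $W\ge H/2$. By (3), $|\Phi|^2+|\dot y|^2\le2\varepsilon E$ and $\|\dot y\|^2\le\varepsilon E/\beta$.

Let $K\ge1$, and let $C_K$ denote constants that may also depend on $K$. Note that $\beta\le1+Kb$. The controller equations can be written as
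$$\Phi=\ddot y+\beta\dot y,\qquad\varepsilon\dot e=\dot\Phi+\dot y.$$
Multiply the first by $\Phi^T$, integrate by parts and use the second. This gives
$$\|\Phi\|^2/\varepsilon\le C_K\bigl(E/\beta+X\sqrt{E/\beta}\bigr).$$
Transforming the same equations gives
$$\varepsilon\,\widehat{\dot e}=(1-\omega^2+j\beta\omega)\,\widehat{\dot y}+O\bigl((1+|\omega|)\sqrt{\varepsilon E}\bigr).$$
Apply Lemma 3 with $\chi=1$, $\chi_1=0$ and $\bar\omega=1+\beta+K$. Since $m|1-\omega^2+j\beta\omega|\le1+|\omega|$, we have $Y\le C_KE/\beta$. Also, $\|\nu\|/\beta\le X/K$.

Put $\Gamma=\beta\kappa\ge\max\{1,1/\beta\}$. Then (8) and (9) give
$$X^2\le C_K\bigl(\Gamma E+X\sqrt{\Gamma E}+\Gamma^2\|d\|^2\bigr)+CX^2/K^2,$$
where $C$ does not depend on $K$. Fix $K$ with $K^2\ge2C$ and apply (6). ∎

### 4.3 A nonlinear OSNI controller

Let $\tau=\sqrt\kappa$, and let $N\ge2$ be a parameter. The controller has state $z=(z_1,z_2,w)$. Define
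$$p=N(\varepsilon e-z_1),\qquad F=\varepsilon e-z_2,\qquad\rho=\sqrt{F^2+w^2},\qquad\alpha=\arcsin(F/\rho),$$
$$S=\rho\alpha,\qquad S_*=\operatorname{sgn}(p)\min\{\tau|p|,\rho\},\qquad\Omega=N(S_*-S)/\rho,$$
with $\alpha=\Omega=0$ when $\rho=0$. The state-space model is
$$\dot z_1=p,\qquad\dot z_2=F/N-\Omega w,\qquad\dot w=-\Omega F,\qquad y=z_1+z_2.\tag{10}$$
Here $p$ estimates $\varepsilon\dot e$, $F$ is a spring force and $w$ is an energy tank. The rotation at rate $\Omega$ exchanges energy between the spring and the tank. It makes $F$ imitate a viscous damper of coefficient $\tau\varepsilon$, as far as the stored energy allows.

The functions $S$ and $S_*$ are Lipschitz in $(z,e)$ and bounded in magnitude by $2\rho$. The unit vector $(w,F)/\rho$ has derivative $O(1/\rho)$. Hence (10) is globally Lipschitz.

For $V=|z|^2/(2\varepsilon)$, direct calculation gives
$$\dot V=e\dot y-(p^2+F^2)/(\varepsilon N).$$
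Since $|\dot y|\le|p|+|F|+N(\tau|p|+2|F|)$, the controller is OSNI. In the network,
$$W=H-\varepsilon|e|^2+\frac1{2\varepsilon}\sum_k\bigl(p_k^2/N^2+\rho_k^2\bigr),\qquad y=2\varepsilon e-\Phi,\qquad\Phi=F+p/N.$$
Thus the controller is admissible and $W\ge H/2$. The energy balance also gives
$$\sum_k\rho_k(t)^2\le2\varepsilon E\ \text{ on }[0,T],\qquad\sum_k\|p_k/N\|^2\le\varepsilon E.\tag{11}$$

The next lemma concerns a single edge. The relative velocity is bounded in $L_2$ while the controller acts as a damper, and in $L_1$ while it is saturated.

**Lemma 4.** For every $\vartheta>0$ there is an $N_0(\vartheta,\tau)$ with the following property. Let $N\ge N_0$ and $T\ge1$. Drive (10) from $z(0)=0$ by an input $e$ in the Sobolev space $H^2(0,T)$, and put $x=\varepsilon\dot e$. Then $x=x^a+x^b$ on $[1,T]$, with $x^ax^b=0$ and
$$\tau\int_1^T(x^a)^2+\Bigl(\int_1^T|x^b|\Bigr)^2+\frac1\tau\int_1^TF^2\ \lesssim\ \rho(T)^2+\vartheta\varepsilon^2\bigl(\|e\|^2+\|\dot e\|^2+\|\ddot e\|^2\bigr).$$

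*Proof.* By positive homogeneity, assume $\varepsilon^2(\|e\|^2+\|\dot e\|^2+\|\ddot e\|^2)=1$. Then $\varepsilon e(0)$ and $x(0)$ are $O(1)$. In this proof, $o(1)$ refers to $N\to\infty$ with $\tau$ fixed, uniformly in $T$ and $e$.

At $w=0$ we have $\dot w\ge0$, so $w$ remains nonnegative. Thus $F=\rho\sin\alpha$ and $w=\rho\cos\alpha$. With $\tilde x=x-F/N$, we have almost everywhere
$$\dot p=N(x-p),\qquad\dot\rho=\tilde x\sin\alpha,\qquad\dot S=N(S_*-S)+\tilde x(\cos\alpha+\alpha\sin\alpha).\tag{12}$$
These identities remain valid on $\{\rho=0\}$, where $x=\dot F=0$ almost everywhere. Note that $1\le\cos\alpha+\alpha\sin\alpha\le\pi/2$.

*Step 1: tracking.* We have $\ddot p=N(\dot x-\dot p)$ and $\dot p(0)=O(N^2)$. Hence
$$\|\dot p\|_{[1/2,T]}\le1+o(1),\qquad\|p-x\|_{[1/2,T]}=o(1).$$
Integrating $\rho\dot\rho=xF-F^2/N$ gives $\|F/N\|=O(1)$, so $\|\tilde x\|=O(1)$ and $\rho(1/2)=O(1)$. Also, $|\dot S_*|\le\tau|\dot p|+|\tilde x|$. By (12), $S-S_*$ solves a first-order linear equation with decay rate $N$ and forcing bounded in $L_2(1/2,T)$. Therefore $\|S-S_*\|_{[1,T]}=o(1)$.

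Put
$$F_0=\operatorname{sgn}(x)\,\rho\sin\bigl(\min\{\tau|x|/\rho,1\}\bigr),\qquad G=|x|\min\{\tau|x|,\rho\},$$
with $F_0=0$ when $\rho=0$. Then $|F-F_0|\le|S-S_*|+\tau|p-x|$, $xF_0\ge G/2$ and $F_0^2\le\tau G\le\tau^2x^2$. With $\zeta=|x||F-F_0|+F^2/N$, it follows that
$$\rho\dot\rho\ge G/2-\zeta,\qquad\int_1^T\zeta\le\mu^2,\tag{13}$$
for some positive $\mu=o(1)$. In particular,
$$\int_1^tG\le\rho(t)^2+2\mu^2,\qquad\int_1^TF^2\le2\tau\rho(T)^2+o(1).\tag{14}$$

*Step 2: the charged tank.* Let $t_0$ be the last time in $[1,T]$ at which $\rho\le\mu$, and put $t_0=1$ if there is none. Dividing (13) by $\rho$ gives
$$\int_{t_0}^TG/\rho\le2\rho(T)+2\mu.$$
Let $x^b$ be the restriction of $x$ to $\{t>t_0:\tau|x|>\rho\}$. There $G/\rho=|x|$, which gives the bound for $x^b$. On the rest of $(t_0,T]$ we have $\tau x^2=G$, and (14) applies. It remains to show that $\tau\int_1^{t_0}x^2\le\vartheta$.

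*Step 3: the nearly empty tank.* Fix $\ell\in(0,1/4]$ with $32\tau\ell^2\le\vartheta$, and put
$$r(t)=|p(t)-x(t)|+\int_{t-\ell}^t(|\dot x|+|\dot p|).$$
By Step 1, $\|r\|_{[1,T]}\le2\ell+o(1)$. We claim that, for large $N$ and all $t\in[1,T]$,
$$|x(t)|>2r(t)\quad\Longrightarrow\quad\rho(t)\ge\ell|x(t)|/20.\tag{15}$$
By symmetry, let $x(t)=2x_0>0$. Then $x$ and $p$ lie in $[x_0,3x_0]$ on $I=[t-\ell,t]$. Suppose $\rho(t)<\ell x_0/10$. Since $|\dot\rho|\le3x_0+\rho/N$, we have $\rho\le x_0$ on $I$. Hence $S_*=\rho$ and $\tilde x\ge x_0/2$ there. By (12), $U=S-\rho/2$ satisfies
$$\dot U\ge-NU+x_0/4,\qquad U(t-\ell)\ge-3x_0.$$
For $N$ large in terms of $\ell$, this forces $U>0$ on the second half of $I$. There $\alpha>1/2$, so $\dot\rho>x_0/5$. Thus $\rho(t)\ge\ell x_0/10$, a contradiction. This proves (15).

By (15), $x^2\le4r^2+20G/\ell$. By (14), $\int_1^{t_0}G\le3\mu^2$. Hence $\int_1^{t_0}x^2\le16\ell^2+o(1)$, which is at most $\vartheta/\tau$ for large $N$. ∎

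Now sum Lemma 4 over the edges and put $E'=E+\vartheta X^2$. On $[0,1]$, assign all of $\dot e$ to the second component, using $|\dot e|^2\lesssim E/\varepsilon$. Together with (11), this gives $\dot e=e^a+e^b$, where $e^a_ke^b_k=0$ and
$$\|e^a\|^2\lesssim\frac{E'}{\varepsilon\tau},\qquad\sum_k\|e^b_k\|_1^2\lesssim\frac{E'}\varepsilon,\qquad\|\Phi\|^2\lesssim\varepsilon\tau E'.\tag{16}$$
By (8),
$$X^2\lesssim\|\dot\xi\|^2+\tau E'+\|d\|^2,\qquad\|y\|^2/\varepsilon\lesssim X^2+\tau E'.\tag{17}$$

### 4.4 Robust output feedback consensus on arbitrary graphs

**Theorem 4.** Let $N$ be sufficiently large in terms of $a$, $b$ and $\kappa$. Then, on every graph, the admissible controller (10) achieves
$$\|\xi\|^2\lesssim\kappa\|d\|^2+\sqrt\kappa\,H(0)+n^2\kappa^3.$$
In particular, $\gamma\lesssim\sqrt\kappa$.

*Proof.* For a constant $K\ge1$, put
$$R^2=nK^3\tau^3,\qquad\mathcal T=\{t\in[0,T]:|\dot\xi(t)|>R\},\qquad\chi(t)=\max\Bigl\{0,\,1-\frac{\operatorname{dist}(t,\mathcal T)}{K\tau}\Bigr\},$$
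with $\chi=0$ if $\mathcal T$ is empty. Each interval $[i,i+1]$ that meets $\mathcal T$ contributes at least $R^2/2$ to $X^2$. The support of $\chi$ therefore has measure $\lesssim K\tau X^2/R^2$. By (7), $\tau^2\|\chi\nu\|^2\lesssim X^2/K^2$.

Apply Lemma 3 with $\beta=1/\tau$, $\chi_1=1/(K\tau)$ and $\bar\omega=\infty$. At every frequency, $|\widehat{\chi e^b}|^2\le\sum_k\|e_k^b\|_1^2$. Hence (16) gives
$$Y\lesssim\varepsilon\tau^2\|e^a\|^2+\varepsilon\tau\sum_k\|e_k^b\|_1^2\lesssim\tau E'.$$
By (9) and (17),
$$\int_{\mathcal T}|\dot\xi|^2\lesssim\tau E'+X\sqrt{\tau E'}+\tau^2\|d\|^2+X^2/K^2.$$
Outside $\mathcal T$ we have $\dot e_k^2\le(e_k^a)^2+2R|e_k^b|$. Using $\lambda_2|\dot\xi|^2\le|\dot e|^2$, (16) and $l\le n\lambda_n$, we obtain
$$\int_{[0,T]\setminus\mathcal T}|\dot\xi|^2\lesssim\tau E'+\frac R{\lambda_2}\sqrt{\frac{lE'}\varepsilon}\lesssim\tau E'+\frac{R^2l}{\varepsilon\tau\lambda_2^2}\lesssim\tau E'+K^3n^2\kappa^3.$$
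Substitute both bounds in (17) and use Young's inequality:
$$X^2\lesssim\tau E+\tau^2\|d\|^2+(\tau\vartheta+K^{-2})X^2+K^3n^2\kappa^3.$$
Take $K$ large and $\tau\vartheta$ small, in terms of $a$ and $b$ only, and let $N\ge N_0(\vartheta,\tau)$. The claim follows from (6). ∎

**Remark 1.** The tank state $w$ behaves like an adaptive gain. It is bounded when $d=0$, but it need not return to zero. Thus (10) does not satisfy the observability-type Assumption I of Shi et al. (2020a), and consensus has been proved without it. The lower bounds do not use that assumption either.

### 4.5 The uniform gain on stars and hypercubes

The bias in Theorem 4 contains the large term $n^2\kappa^3$, which we have not optimised. We show that it can be removed on stars but not on all graphs.

**Theorem 5.** On a star with $n\ge3$ nodes, for which $\kappa=n$, the controller (10) with sufficiently large $N$ satisfies $\gamma_u\lesssim\sqrt\kappa$.

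*Proof.* Let node $n$ be the hub. Then $\dot\xi=\Pi(\pm\dot e_1,\dots,\pm\dot e_{n-1},0)^T$ and $\varepsilon\asymp\tau^{-2}$. By (16) and the Cauchy–Schwarz inequality, $\dot\xi=\xi^a+\xi^b$ with $\|\xi^a\|^2\lesssim\tau E'$ and $\sum_i\|\xi_i^b\|_1^2\lesssim\tau^2E'$. Taking the inner product with $\dot\xi$ gives
$$\|\dot\xi\|^2\lesssim X\sqrt{\tau E'}+\tau P\sqrt{E'},\qquad P^2=\sum_i\max_{[0,T]}\dot\xi_i^2.$$
The mean position and the mean velocity have squares $\lesssim E/n$. Hence there is a constant $C$ such that $H_i\ge CE/n$ implies $|\dot q_i|\lesssim|\xi_i|+|\dot\xi_i|$. Since $\dot H_i=u_i\dot q_i$,
$$\max_{[0,T]}\dot\xi_i^2\lesssim\frac En+\max_{[0,T]}H_i\lesssim\frac En+H_i(0)+\int_0^T|u_i|\bigl(|\xi_i|+|\dot\xi_i|\bigr).$$
At a leaf, $|u_i|\le|d_i|+|y_i|$. The hub contributes $\lesssim E$ to $P^2$. Using (17), we obtain
$$P^2\lesssim E+X\|y\|\lesssim E'+X^2/\tau.$$
Consequently, $X^2\lesssim\tau E'+X\sqrt{\tau E'}+\|d\|^2$. Take $\tau\vartheta$ small and apply (6). ∎

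The hypercube with node set $\{-1,1\}^\kappa$ has $\lambda_2=2$ and $\lambda_n=2\kappa$, so its dimension equals its eigenratio. We give it the natural orientation, in which every edge in direction $i$ starts at the node whose $i$th coordinate is $+1$.

**Theorem 6.** Suppose the plant is non-isochronous. Then there is a constant $c_g>0$, depending only on $g$, such that every admissible controller on a naturally oriented hypercube satisfies $\gamma_u\ge c_g\kappa^{4/7}$.

*Proof.* In this proof, constants may depend on $g$. By Theorem 2, we may assume that $J=\lfloor\kappa^{2/7}\rfloor$ is large.

*Step 1: small forces separate two plants and reunite them.* Away from the origin, use the $C^1$ coordinates energy $\mathcal E$ and phase $\phi$. Free motion has $\dot\phi=\omega(\mathcal E)$, and $\phi\in2\pi\mathbb Z$ at the right turning point. Choose $\mathcal E_0>0$ with $\omega'(\mathcal E_0)\ne0$, and put $\omega_0=\omega(\mathcal E_0)$. Near this energy, an input $u$ gives
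$$\dot{\mathcal E}=u\dot q,\qquad\dot\phi=\omega(\mathcal E)+O(|u|).$$
Let $q_*$ be the free motion starting from $(\mathcal E_0,0)$. Let $q_\pm$ start from the same state with inputs $\pm u_*$, where $u_*=cJ^{-2}\dot q_*$ on $[0,J]$ and $u_*=0$ afterwards.

For $0<c\le c_0$, with $c_0$ a small constant, we have on $[0,J]$
$$|\mathcal E_\pm-\mathcal E_0|\lesssim c/J,\qquad|\phi_\pm-\omega_0t|\lesssim c,\qquad\dot q_\pm=\dot q_*+O(c).$$
Therefore
$$\mathcal E_+(J)-\mathcal E_-(J)=cJ^{-2}\int_0^J\dot q_*(\dot q_++\dot q_-)\asymp c/J.$$
After time $J$, the phase difference changes at a constant rate of magnitude $\asymp c/J$. Thus $|\phi_+-\phi_-|$ first equals $2\pi$ at a time $t_c\asymp J/c$. Both $t_c$ and $\phi_+(t_c)=\omega_0t_c+O(1)$ are continuous in $c$.

Choose a constant $c_1\in(0,c_0)$ so small that $t_{c_1}\ge t_{c_0}+J$. For large $J$, the intermediate value theorem gives $c\in[c_1,c_0]$ with $\phi_+(t_c)\in2\pi\mathbb Z$. Both velocities then vanish at $t_c$. Continue $q_\pm$ and $u_*$ by reflection about $t_c$.

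We obtain a motion of duration $2t_c\asymp J$ that returns both plants exactly to their common initial state. It has bounded states and $|u_*|\lesssim J^{-2}$. Moreover, $|\phi_+-\phi_-|\in[\pi/2,3\pi/2]$ for a time $\asymp J$. On each period in that time, $q_\pm$ are within $O(1/J)$ of translates of $q_*$ whose phases differ by an amount in this interval. By compactness, each such period contributes at least a positive constant to the integral of $(q_+-q_-)^2$. Hence
$$\int_0^{2t_c}(q_+-q_-)^2\gtrsim J.$$

*Step 2: use each direction once.* Perform this motion $J$ times in succession. In repetition $i$, the node $\sigma\in\{-1,1\}^\kappa$ follows $q_+$ if $\sigma_i=1$ and $q_-$ otherwise. The required inputs $u_\sigma=\sigma_iu_*$ sum to zero. Let $y$ be the response of the controllers and put $d=u-Q^Ty$. This defines a closed-loop trajectory of duration $T\asymp J^2$.

The edges in direction $i$ have zero input outside repetition $i$, and they all have the same output $y^{(i)}$. Their storage is zero before this repetition. During it,
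$$V\le ey^{(i)}-\int\dot e\,y^{(i)}\lesssim J\max|y^{(i)}|,$$
where the maximum is over the repetition. Lemma 1 then gives $|y^{(i)}|\lesssim J/\kappa$ and $V\lesssim J^2/\kappa$. Afterwards $V$ cannot increase, so both bounds persist.

Now $(Q^Ty)_\sigma=\sum_{i\le J}\sigma_iy^{(i)}$. The coordinate functions are orthogonal, so $|Q^Ty|^2\lesssim nJ^3/\kappa^2\le nJ^{-4}$. We conclude that
$$\|\xi\|^2\gtrsim nJ^2,\qquad\|d\|^2\lesssim nJ^{-2},\qquad H(0)=n\mathcal E_0.$$
Inequality (5) therefore requires $J^2\lesssim\gamma'^2J^{-2}+\gamma'$. Hence $\gamma'\gtrsim J^2\asymp\kappa^{4/7}$. ∎

**Remark 2.** For the linear plant $g(q)=q$, Theorem 3 gives $\gamma_u\lesssim\sqrt\kappa$ on every graph. The obstruction in Theorem 6 thus needs both the nonlinearity of the plant and the structure of the graph.

## 5. Example

Consider the pendulum of Shi et al. (2020a), whose restoring torque is $5q+4.9\sin q$. Rescaling time and torque gives
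$$g(q)=q+\eta\sin q,\qquad\eta=0.98.$$
More generally, let $0\le\eta\le0.98$. Assumption I holds with $a=0.02$ and $b=1.98$. The frequency tends to $\sqrt{1+\eta}$ at small amplitude and to $1$ at large amplitude. For $\eta>0$, Theorem 1 applies with $\omega_1=1$ and $\Delta=\sqrt{1+\eta}-1$, and gives
$$\gamma\ge\eta\kappa/60$$
for every admissible linear controller. Together with Theorems 2–4, this gives on every graph
$$\inf_{\text{linear}}\gamma\ \asymp\ \inf_{\text{linear}}\gamma_u\ \asymp\ \sqrt\kappa+\eta\kappa,\qquad\inf_{\text{all}}\gamma\ \asymp\ \sqrt\kappa.$$
The infima are over admissible controllers, and the constants are absolute.

For $\eta=0.98$ on a path with $n$ nodes, the best gain is of order $n^2$ for linear controllers and of order $n$ for nonlinear controllers. On a star the orders are $n$ and $\sqrt n$, for both $\gamma$ and $\gamma_u$.

## 6. Conclusion

For non-isochronous oscillators satisfying Assumption I, the best gain from zero-sum disturbances to disagreement has been determined up to constants on every connected graph. It is of order $\kappa$ for admissible linear controllers and of order $\sqrt\kappa$ for admissible nonlinear controllers.

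The best uniform gain of nonlinear controllers is not determined by $\kappa$ alone. It is of order $\sqrt\kappa$ on stars. On naturally oriented hypercubes it lies between the orders $\kappa^{4/7}$ and $\kappa$, and its exact order there is not settled here. The lower bounds do not cover controllers that have feedthrough or that differ between edges, and the upper bounds do not cover common-mode disturbances.

## References

Bamieh, B., Jovanović, M.R., Mitra, P., and Patterson, S. (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 57(9), 2235–2249.

Bhowmick, P. and Lanzon, A. (2019). Output strictly negative imaginary systems and its connections to dissipativity theory. *IEEE Conference on Decision and Control*, 6754–6759.

Duindam, V. and Stramigioli, S. (2004). Port-based asymptotic curve tracking for mechanical systems. *European Journal of Control*, 10(5), 411–420.

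Fano, R.M. (1950). Theoretical limitations on the broadband matching of arbitrary impedances. *Journal of the Franklin Institute*, 249, 57–83 and 139–154.

Fanson, J.L. and Caughey, T.K. (1990). Positive position feedback control for large space structures. *AIAA Journal*, 28(4), 717–724.

Ghallab, A.G., Mabrok, M.A., and Petersen, I.R. (2018). Extending negative imaginary systems theory to nonlinear systems. *IEEE Conference on Decision and Control*, 2348–2353.

Hagood, N.W. and von Flotow, A. (1991). Damping of structural vibrations with piezoelectric materials and passive electrical networks. *Journal of Sound and Vibration*, 146(2), 243–268.

Lanzon, A. and Petersen, I.R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control*, 53(4), 1042–1046.

Loomis, L.H. (1946). A note on the Hilbert transform. *Bulletin of the American Mathematical Society*, 52, 1082–1086.

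Richard, C., Guyomar, D., Audigier, D., and Bassaler, H. (2000). Enhanced semi-passive damping using continuous switching of a piezoelectric device on an inductor. *Proceedings of SPIE*, 3989.

Scardovi, L., Arcak, M., and Sontag, E.D. (2010). Synchronization of interconnected systems with applications to biochemical networks: An input-output approach. *IEEE Transactions on Automatic Control*, 55(6), 1367–1379.

Shi, K., Vladimirov, I.G., and Petersen, I.R. (2020a). Robust output feedback consensus for networked identical nonlinear negative-imaginary systems. arXiv:2005.11492.

Shi, K., Vladimirov, I.G., and Petersen, I.R. (2020b). Robust output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems. arXiv:2006.13505.

Shi, K., Petersen, I.R., and Vladimirov, I.G. (2020c). Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free body motion. arXiv:2011.14610.

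Shi, K., Nikooienejad, N., Petersen, I.R., and Moheimani, S.O.R. (2022). A negative imaginary approach to hybrid integrator-gain system control. arXiv:2209.01759.

Su, Y., Carrasco, J., Esnaola, I., and Su, L. (2026). Distributed synchronisation of heterogeneous dynamical networks with nonlinear diffusive couplings. arXiv:2605.17538.

Tegling, E., Middleton, R.H., and Seron, M.M. (2019). Scalability and fragility in bounded-degree consensus networks. arXiv:1907.02717.

Wang, J., Lanzon, A., and Petersen, I.R. (2015). Robust output feedback consensus for networked negative-imaginary systems. *IEEE Transactions on Automatic Control*, 60(9), 2547–2552.
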